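# Minimax Redundancy of Prefix and One-to-One Codes for Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known asymptotics of the worst case minimax redundancy of memoryless sources over large alphabets concern Shtarkov's bound $d_{n,m}$, in which codeword lengths are real numbers. We study the minimax redundancy of actual binary codes, for sequences of length $n\to\infty$ over $m\ge5$ letters. If $m=o(n^{3/2})$, it equals $d_{n,m}+\log\log e+o(1)$ for prefix codes. If also $m\to\infty$, it equals $d_{n,m}-\frac12\log(2\pi v(n/m)\,n^2/m)+o(1)$ for one-to-one codes, where $v$ is an explicit function bounded away from zero and infinity. The exponent $3/2$ is sharp for prefix codes: when $m\sim cn^{3/2}$, the constant $\log\log e$ gives way to an oscillating function. For $m\ge cn^{3/2}$, we express both redundancies through two Poisson variables, up to a vanishing shift in the argument of a monotone function. The prefix formula extends to sources in which some symbol probabilities are fixed, when the $m$ unknown ones have total mass $p$ and $m=o((pn)^{3/2})$. The main tool is a local limit theorem for the empirical entropy under Shtarkov's distribution.**

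## I. Introduction

When the alphabet grows with the length of the data, the classical formulas for the cost of universal coding no longer apply. Szpankowski and Weinberger [12], [13] computed this cost for memoryless sources in all ranges of the alphabet size. They used the customary idealization that codeword lengths are real numbers obeying Kraft's inequality. The purpose of this paper is to remove that idealization.

Let $\mathcal A$ be an alphabet of $m$ letters and $\mathcal M_0$ the family of memoryless sources over it. For $x\in\mathcal A^n$ put $\hat P(x)=\sup_{P\in\mathcal M_0}P(x)$. A code $C_n:\mathcal A^n\to\{0,1\}^*$ gives $x$ a codeword of length $L(C_n,x)$. With $\log=\log_2$, the worst case minimax redundancy is

$$\min_{C_n}\ \max_{x\in\mathcal A^n}\ \big[L(C_n,x)+\log\hat P(x)\big].\tag{1}$$

We write $R^{\rm inj}_{n,m}$ for (1) when $C_n$ ranges over all one-to-one codes, which is how codes are defined in [12]. We write $R^{\rm pre}_{n,m}$ when it ranges over prefix codes. Shtarkov [8] showed that with real lengths satisfying Kraft's inequality, (1) becomes

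$$d_{n,m}=\log D_{n,m},\qquad D_{n,m}=\sum_{x\in\mathcal A^n}\hat P(x).\tag{2}$$

Earlier work on large alphabets concerns (2). Orlitsky and Santhanam [7] found its order of growth and, for $m=o(n)$ and $n=o(m)$, its leading term. Precise expansions followed in [12], [13], and Yang and Barron [16] gave nearly optimal coding distributions. However precise, an estimate of $d_{n,m}$ leaves one bit of $R^{\rm pre}_{n,m}\in[d_{n,m},d_{n,m}+1)$ undetermined. For $R^{\rm inj}_{n,m}$ it misses a term that is often unbounded, as we shall see.

Actual codes have been studied for *fixed* alphabets. Drmota and Szpankowski [3] found the correction to (2) for prefix codes by an equidistribution argument. For binary codes their constant is $\log\log e\approx0.529$. One-to-one codes were analyzed by Szpankowski and Verdú [11] for a known source. In the universal setting they were analyzed by Kosut and Sankar [5] and by Beirami and Fekri [2], with the overflow probability and the average redundancy as criteria. To our knowledge, neither version of (1) has been evaluated precisely for growing $m$.

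Theorem 1 does this. It shows that the behavior of (1) changes at $m\asymp n^{3/2}$, a transition that cannot be seen in $d_{n,m}$. Theorem 2 treats prefix codes for the second family of [12], in which some symbol probabilities are fixed.

Several ideas are borrowed. The reduction of the prefix problem to fractional parts is due to [3]. The representation of Shtarkov's distribution by conditioned independent counts is from [16], and is the probabilistic form of the tree function method of [10], [12]. We handle the conditioning as in Holst [4], and derive a local limit theorem in the manner of Stone [9]. The new ingredient is a bound on the characteristic function of the empirical entropy that is uniform in the alphabet size.

## II. Main Results

We start from exact expressions for (1). Let $k_1,\dots,k_m$ be the letter counts of $x$, let $g(k)=k\log k$ with $g(0)=0$, and put

$$W(x)=\sum_{i=1}^m g(k_i),\qquad \xi=d_{n,m}+n\log n .$$

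Then $\log\hat P(x)=W(x)-n\log n$. We regard $W$ as a random variable under Shtarkov's distribution $Q=\hat P/D_{n,m}$, which satisfies $2^{W(x)}=2^\xi Q(x)$.

Let $\langle\cdot\rangle$ denote the fractional part. For a real random variable $Z$ define

$$F_Z(r)=\mathbf E\,2^{\langle r-Z\rangle},\qquad G_Z(w)=\mathbf E\big[2^{w-Z}\mathbf 1\{Z\ge w\}\big],\tag{3}$$

and the nondecreasing functions

$$\Phi_Z(y)=\inf\{r:\log F_Z(r)\le r-y\},\qquad \Psi_Z(y)=\sup_w\big\{w+\lfloor y-w+\log G_Z(w)\rfloor\big\}.\tag{4}$$

The supremum is over those $w$ with $G_Z(w)>0$.

*Lemma 1:* We have $R^{\rm pre}_{n,m}+n\log n=\Phi_W(\xi)$ and $R^{\rm inj}_{n,m}+n\log n=\Psi_W(\xi)$.

*Proof:* A code has redundancy at most $r-n\log n$ exactly when $L(C_n,x)\le\lfloor r-W(x)\rfloor$ for all $x$. By Kraft's inequality, such a prefix code exists if and only if
$$\sum_x2^{-\lfloor r-W(x)\rfloor}=2^{\xi-r}F_W(r)\le1 .$$

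For one-to-one codes, let $N(w)=\#\{x:W(x)\ge w\}=2^{\xi-w}G_W(w)$. There are only $2^j-1$ binary words shorter than $j$. Hence one of these $N(w)$ sequences gets at least $\lfloor\log N(w)\rfloor$ bits. Conversely, list the sequences by decreasing $W$ and give the $j$th one a word of length $\lfloor\log j\rfloor$. Then each $x$ gets at most $\lfloor\log N(W(x))\rfloor$ bits. ∎

To describe the law of $W$, put $\mu=n/m$ and let $\tau\in(0,1)$ solve $\tau/(1-\tau)^2=\mu$, that is,

$$\tau=\frac{2\mu}{1+2\mu+\sqrt{1+4\mu}}.\tag{5}$$

The tree function identity $\sum_k\frac{k^k}{k!}(\tau e^{-\tau})^k=(1-\tau)^{-1}$ (see [10]) shows that

$$\beta_k=(1-\tau)\frac{k^k}{k!}(\tau e^{-\tau})^k,\qquad k\ge0,\tag{6}$$

is a probability distribution. By differentiation, a variable $K$ with this law has mean $\mu$ and variance $s^2=\mu(1+\tau)/(1-\tau)^2$.

Let $K_1,\dots,K_m$ be independent copies of $K$, with sum $S$. Under $Q$, the counts have the law of $(K_1,\dots,K_m)$ given $S=n$, and

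$$\Pr(S=n)=(1-\tau)^m(\tau e^{-\tau})^n\frac{n^n}{n!}D_{n,m}.\tag{7}$$

Together with Lemma 3(a) below, this gives, as $n,m\to\infty$ at any rates,

$$d_{n,m}=n\log\frac{e^{\tau-1}}{\tau}-(m-1)\log(1-\tau)-\frac12\log(1+\tau)+o(1).\tag{8}$$

This is the saddle point formula underlying [12], [13]. We record it only to make our results explicit.

Finally, put $\gamma=\log27$ and $\Lambda(n,m)=\min(n,\,n^3/m^2)$, and define

$$v(\mu)=\frac1{\mu^2}\left(\mathbf{Var}(K\ln K)-\frac{\mathbf{Cov}(K,K\ln K)^2}{s^2}\right).\tag{9}$$

The function $v$ is continuous and positive. We show below that it tends to $8\ln^22$ as $\mu\to0$, and to $\frac32\pi^2-14$ as $\mu\to\infty$.

***Theorem 1:*** Consider memoryless sources over $m\ge5$ letters. In parts (ii)–(v), $n\to\infty$.

(i) There are absolute constants $C,\eta>0$ such that, for all $n$ and $m$,
$$\big|R^{\rm pre}_{n,m}-d_{n,m}-\log\log e\big|\le C\Lambda(n,m)^{-\eta}.\tag{10}$$
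In particular, the left side tends to zero if $m=o(n^{3/2})$.

(ii) If $m\to\infty$ and $m=o(n^{3/2})$, then
$$R^{\rm inj}_{n,m}=d_{n,m}-\frac12\log\left(2\pi\,v\!\left(\frac nm\right)\frac{n^2}{m}\right)+o(1).\tag{11}$$
If $m$ is fixed, then
$$R^{\rm inj}_{n,m}=d_{n,m}-\log n+\log\max f_m+o(1).\tag{12}$$
Here $f_m$ is the density, which is continuous, of $\sum_ip_i\ln p_i$ when $(p_1,\dots,p_m)$ has the Dirichlet$(\frac12,\dots,\frac12)$ law.

(iii) Let $m\ge c_0n^{3/2}$ for a constant $c_0>0$. Let $X_2,X_3$ be independent Poisson variables with means $\nu=2n^2/m$ and $\lambda=9n^3/(2m^2)$, and let $Z=2X_2+\gamma X_3$. Then, for some $\epsilon_n\to0$,
$$\begin{aligned}\Phi_Z(\xi-\epsilon_n)&\le R^{\rm pre}_{n,m}+n\log n\le\Phi_Z(\xi+\epsilon_n),\\ \Psi_Z(\xi-\epsilon_n)&\le R^{\rm inj}_{n,m}+n\log n\le\Psi_Z(\xi+\epsilon_n),\end{aligned}\tag{13}$$
and
$$\xi=n\log m+\left(\frac{3n^2}{2m}-\frac{5n^3}{3m^2}\right)\log e+o(1).\tag{14}$$

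(iv) Let $m\sim c_0n^{3/2}$, let $X$ be Poisson with mean $9/(2c_0^2)$, and put $\Omega(y)=\Phi_{\gamma X}(y)-y$. Then
$$R^{\rm pre}_{n,m}=d_{n,m}+\Omega(\xi)+o(1).$$
The function $\Omega$ is continuous, nonconstant and of period one. Each of its values is the limit of $R^{\rm pre}_{n,m}-d_{n,m}$ along some sequence $m\sim c_0n^{3/2}$.

(v) If $n^{3/2}=o(m)$, then (13) holds with $\Phi_Z(y)$ replaced by $\lceil y\rceil$ and $\Psi_Z(y)$ replaced by $\lfloor y+\log A(\nu)\rfloor$, where
$$A(\nu)=\max_{a\ge0}\ \sum_{j\ge0}4^{-j}\,\frac{e^{-\nu}\nu^{a+j}}{(a+j)!}.$$

**Remark 1.** In the three ranges considered in [12], the gain $d_{n,m}-R^{\rm inj}_{n,m}$ is as follows, up to $o(1)$.

| Range | Gain |
|---|---|
| $m\to\infty$, $m=o(n)$ | $\frac12\log\frac{n^2}{m}+\frac12\log\big(\pi(3\pi^2-28)\big)$ |
| $m\sim\alpha n$ | $\frac12\log n+\frac12\log\big(2\pi v(1/\alpha)/\alpha\big)$ |
| $n=o(m)$, $m=o(n^{3/2})$ | $\frac12\log\frac{n^2}{m}+\frac12\log\big(16\pi\ln^22\big)$ |

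**Remark 2.** In part (v), the bounds give the redundancy *exactly* for large $n$, provided the quantity being rounded stays away from the integers. For example, $R^{\rm pre}_{n,m}=\lceil\xi\rceil-n\log n$ in that case.

We turn to the constrained family of [12]. Its alphabet is $\mathcal A\cup\mathcal B$ with $|\mathcal B|=M$. The letters of $\mathcal B$ have known positive probabilities of total $1-p$, where $0<p<1$. By [12], Shtarkov's bound for this family is
$$d_{n,m,M}=\log\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}D_{k,m}.$$
Let $R^{\rm pre}_{n,m,M}$ be its minimax redundancy over prefix codes.

***Theorem 2:*** For all $n\ge1$, $m\ge5$ and $M\ge1$, and all values of the known probabilities,
$$\big|R^{\rm pre}_{n,m,M}-d_{n,m,M}-\log\log e\big|\le C\Lambda(pn,m)^{-\eta},$$
where $C,\eta>0$ are absolute constants.

The bound tends to zero when $m=o((pn)^{3/2})$. We do not treat this family for larger $m$ or for one-to-one codes. Neither theorem covers $m\le4$.

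The exponent $3/2$ has a simple origin. A letter occurring at most once adds $0$ to $W$, and a letter occurring twice adds the integer $2$. The first irrational contribution is $\gamma$, from a letter occurring three times. For $m\gg n$, the distribution $Q$ produces about $9n^3/(2m^2)$ such letters. When there are many, $W$ is equidistributed modulo one. When there are none, it lies on a lattice and rounding does not average out.

## III. Analysis

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such factors. We write $\|y\|$ for the distance from $y$ to $2\pi\mathbb Z$.

### A. Estimates for the Counts

The probabilities $\beta_k$ decrease, since $\beta_{k+1}/\beta_k\le e\tau e^{-\tau}<1$. For $\mu\le1$ we have $\beta_k\asymp\mu^k$ when $k\le3$, and $\beta_k\le(e\mu)^k$ for all $k$. For $\mu\ge1$, Stirling's formula gives

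$$\beta_k\asymp\frac{e^{-\delta k}}{\sqrt{\mu(k+1)}},\qquad\delta=\tau-1-\ln\tau\asymp\frac1\mu.\tag{15}$$

In all cases $s^2\asymp\mu(1+\mu)$.

Let $\mathcal E=g(K)-\alpha_0-\alpha_1K$ be the least squares residual of $g(K)$ on $K$. Then $\mathbf E\mathcal E^2=\mu^2v(\mu)/\ln^22$. The variables $U=(K-\mu)/s$ and $V=\mathcal E/(\mathbf E\mathcal E^2)^{1/2}$ are standardized and uncorrelated.

As $\mu\to0$ we have $\beta_2\sim2\mu^2$, $\alpha_1=O(\mu)$ and $\alpha_0=O(\mu^2)$. Hence $\mathbf E\mathcal E^2\sim8\mu^2$ and $\mathbf E|\mathcal E|^3=O(\mu^2)$.

As $\mu\to\infty$ we have $1-\tau\sim\mu^{-1/2}$ and $\delta\sim1/(2\mu)$. So $K/\mu$ converges in law to $2Y$, where $Y$ is a gamma variable of shape $\frac12$, and each moment stays bounded by (15). Since $g(K)=\mu g(K/\mu)+K\log\mu$, the variable $\mathcal E/\mu$ is the residual of $g(K/\mu)$ on $K/\mu$. Differentiating $\mathbf EY^z=\Gamma(z+\frac12)/\Gamma(\frac12)$ shows that the residual variance of $Y\ln Y$ on $Y$ is $\frac34(\ln\Gamma)''(\frac32)-\frac12=\frac38\pi^2-\frac72$. Multiplying by $4$ gives the limit of $v$.

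By continuity in $\mu$, we conclude that $v\asymp1$ and

$$\mathbf E|U|^3\le C(1+\mu^{-1/2}),\qquad\mathbf E|V|^3\le C(1+\mu^{-1}).\tag{16}$$

Define
$$\phi(\theta,t)=\mathbf E\,e^{i\theta K+itg(K)},\qquad\rho(t)=\sup_\theta|\phi(\theta,t)|,\qquad\psi(t)=\mathbf E_Q\,e^{itW}.$$

*Lemma 2:*

(a) For $|\theta|\le\pi$, $\ 1-|\phi(\theta,0)|^2\ge c\min(1,s^2\theta^2)$.

(b) For all $t$, $\ \int_{-\pi}^\pi|\phi(\theta,t)|^{5/2}d\theta\le C/s$. For $j\ge4$, $\ \int_{-\pi}^\pi|\phi(\theta,0)|^jd\theta\le C/(s\sqrt j)$.

(c) For all $t$, $\ 1-\rho(t)^2\ge c\beta_0\big(\beta_2\|2t\|^2+\beta_3\|\gamma t\|^2\big)$.

(d) If $\mu\ge1$ and $\mu|t|\ge2$, then $\rho(t)\le C(1+|t|)(\mu|t|)^{-1/2}\log(\mu|t|)$.

(e) For each $\ell\ge1$ there is $c_\ell>0$ such that $1-\rho(t)^2\ge c_\ell\mu^2t^2$ whenever $\mu|t|\le\ell$ and $\mu\ge1/c_\ell$.

*Proof:* Put $\vartheta(k)=\theta k+tg(k)$. Then

$$1-|\phi(\theta,t)|^2=\sum_{k,l}\beta_k\beta_l\big(1-\cos(\vartheta(k)-\vartheta(l))\big)\ge c\sum_{k,l}\beta_k\beta_l\|\vartheta(k)-\vartheta(l)\|^2.\tag{17}$$

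(a) For $\mu\le2$, keep only the pair $(0,1)$ in (17). For $\mu>2$, let $L=\lfloor\mu\rfloor$, so that $\beta_k\ge c/L$ for $k<L$. The terms with $k,l<L$ contribute at least
$$c\Big(1-\Big|\frac1L\sum_{k<L}e^{ik\theta}\Big|^2\Big)\ge c\min(1,L^2\theta^2).$$

(b) The first bound is trivial for $\mu\le1$. For $\mu\ge1$, the Hausdorff–Young inequality and (15) bound the integral by $2\pi(\sum_k\beta_k^{5/3})^{3/2}\le C/\mu$.

For the second bound, use (a). The range $|\theta|\le1/s$ contributes at most $C/(s\sqrt j)$. By the first bound, the rest contributes at most $Ce^{-c(j-5/2)}/s$.

(c) The pairs $(0,1)$, $(0,2)$, $(0,3)$ in (17) have phases $\theta$, $2\theta+2t$, $3\theta+\gamma t$. Now use $\beta_1\ge\beta_2\ge\beta_3$ together with
$$\|2t\|\le\|2\theta+2t\|+2\|\theta\|,\qquad\|\gamma t\|\le\|3\theta+\gamma t\|+3\|\theta\|.$$

(d) Let $L_0=\lceil1/|t|\rceil$. By (15), the terms $k\le L_0$ of $\phi$ contribute at most $C\sqrt{L_0/\mu}$, which is within the claimed bound. Split the other terms into blocks $(L,2L]$ with $L=2^jL_0$, $j\ge0$.

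We use van der Corput's estimate [14, Theorem 5.9]. It states that if $\zeta\le|\vartheta''|\le2\zeta$ on an interval of length $L'\ge1$, then the sum of $e^{i\vartheta(k)}$ over that interval is at most $C(L'\zeta^{1/2}+\zeta^{-1/2})$ in modulus. On a block we have $\zeta\asymp|t|/L$, so every initial partial sum is at most $C(1+|t|)\sqrt{L/|t|}$.

Since $\beta_k$ decreases, Abel summation and (15) bound the contribution of the block by
$$C(1+|t|)(\mu|t|)^{-1/2}e^{-cL/\mu}.$$
Finally, $\sum_{j\ge0}\exp(-c2^j/(\mu|t|))\le C\log(\mu|t|)$.

(e) Put $\varepsilon=\ell^{-1/2}$. Consider integers $k\in[\mu,2\mu]$ and $j\in[\varepsilon\mu/2,\varepsilon\mu]$. For large $\mu$ there are at least $c\varepsilon\mu^2$ such pairs. For each of them,
$$\vartheta(k+2j)-2\vartheta(k+j)+\vartheta(k)=\frac{tj^2}{z\ln2}\quad\text{for some }z\in[\mu,4\mu].$$
The modulus of this number lies between $c\varepsilon^2\mu|t|$ and $1/\ln2<\pi$. Therefore
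$$\|\vartheta(k+2j)-\vartheta(k+j)\|^2+\|\vartheta(k+j)-\vartheta(k)\|^2\ge c\varepsilon^4\mu^2t^2 .$$
Each term of (17) arises here at most twice, and has weight at least $c/\mu^2$. Summing over $k$ and $j$ proves (e). ∎

We now condition on $S=n$. Put $w_0=m\alpha_0+n\alpha_1$ and $\sigma^2=m\mathbf E\mathcal E^2$, so that $\sigma\asymp\mu\sqrt m=n/\sqrt m$.

*Lemma 3:*

(a) If $n,m\to\infty$, then $\Pr(S=n)\sim(2\pi ms^2)^{-1/2}$. If also $n^2/m\to\infty$, then $(W-w_0)/\sigma$ is asymptotically standard normal under $Q$.

(b) There is an absolute $n_0$ such that, for $n\ge n_0$, $m\ge5$ and all real $t$,
$$\Pr(S=n)\ge\frac{c}{s\sqrt m},\qquad|\psi(t)|\le C\rho(t)^{m/2}.$$

*Proof:* (a) Let $\chi$ be the joint characteristic function of $(U,V)$. On the event $S=n$ we have $(W-w_0)/\sigma=m^{-1/2}\sum_iV_i$. Fourier inversion in $S$, with $y=\theta s\sqrt m$, gives

$$2\pi s\sqrt m\,\Pr(S=n)\,\mathbf E_Qe^{iu(W-w_0)/\sigma}=\int_{|y|\le\pi s\sqrt m}\chi\Big(\frac y{\sqrt m},\frac u{\sqrt m}\Big)^mdy.\tag{18}$$

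Fix $u$, and assume that $u=0$ or $n^2/m\to\infty$. By (16) and Taylor's formula, the integrand tends to $e^{-(y^2+u^2)/2}$ for each $y$.

To dominate it, apply $1-\cos a\le2(1-\cos(a+b))+2(1-\cos b)$ to the symmetrized variables. With Lemma 2(a), this gives
$$1-\Big|\chi\Big(\frac y{\sqrt m},\frac u{\sqrt m}\Big)\Big|^2\ge\frac{1-|\phi(\theta,0)|^2}2-\frac{u^2}m\ge c\min\Big(1,\frac{y^2}m\Big)-\frac{u^2}m .$$
Thus the integrand is at most $e^{u^2/2-cy^2}$ in modulus for $|y|\le\sqrt m$.

On the remaining range it is at most $e^{u^2/2-c(m-5/2)}|\chi|^{5/2}$. There $|\chi|=|\phi(\theta-\alpha_1u/\sigma,\,u/\sigma)|$, so by Lemma 2(b) this range contributes $O(\sqrt m\,e^{-cm})$. Hence (18) tends to $\sqrt{2\pi}\,e^{-u^2/2}$. Taking first $u=0$ and then general $u$ proves (a).

(b) Suppose the first bound fails. Then $s\sqrt m\Pr(S=n)\to0$ along a sequence with $n\to\infty$. By (a), we may assume that $m$ is constant along it. Then (15) gives $\beta_k\ge c_m/n$ for all $k\le n$, and there are at least $n^{m-1}/(m-1)!$ count vectors. So $\Pr(S=n)\ge c'_m/n$. Since $s\asymp n/m$, this is a contradiction.

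Fourier inversion now yields
$$|\psi(t)|\le Cs\sqrt m\int_{-\pi}^\pi|\phi(\theta,t)|^md\theta .$$
For $5\le m\le7$, Lemma 2(b) bounds the right side by $C\rho(t)^{m-5/2}\le C\rho(t)^{m/2}$.

For $m\ge8$, put $r=\lfloor m/4\rfloor$. Each Fourier coefficient of $\phi(\cdot,t)^r$ is at most, in modulus, the corresponding coefficient of $\phi(\cdot,0)^r$. By Parseval's identity and Lemma 2(b),
$$\int_{-\pi}^\pi|\phi(\theta,t)|^{2r}d\theta\le\int_{-\pi}^\pi|\phi(\theta,0)|^{2r}d\theta\le\frac C{s\sqrt m}.$$
The other $m-2r\ge m/2$ factors are each at most $\rho(t)$. ∎

### B. Proof of Theorem 1

**Case: prefix codes, part (i).**

Let $\Delta_{n,m}$ be the supremum of $|Q(W\bmod1\in I)-|I||$ over arcs $I$ of $\mathbb R/\mathbb Z$. We have
$$F_W(r)=1+\int_0^1Q(\langle r-W\rangle>y)\,2^y\ln2\,dy .$$
For a uniform variable the right side equals $\log e$, so $|F_W(r)-\log e|\le\Delta_{n,m}$ for all $r$. Since $F_W\ge1$, Lemma 1 gives

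$$\big|R^{\rm pre}_{n,m}-d_{n,m}-\log\log e\big|\le2\Delta_{n,m}.\tag{19}$$

It remains to prove

$$\Delta_{n,m}\le C\Lambda^{-\eta},\qquad\Lambda=\Lambda(n,m).\tag{20}$$

We may assume that $\Lambda$, and hence $n$, is large. We use two classical facts. The Erdős–Turán inequality [6, Ch. 1] states that, for every integer $H\ge1$,
$$\Delta_{n,m}\le C\Big(\frac1H+\sum_{j=1}^H\frac{|\psi(2\pi j)|}j\Big).$$
Baker's theorem [1, Theorem 3.1], applied to linear forms in $\ln2$ and $\ln3$, gives a constant $\kappa>0$ with $\|2\pi j\gamma\|\ge cj^{-\kappa}$ for all $j\ge1$. Take $\eta=\min(1/50,\,1/(8\kappa))$ and $H=\lfloor\Lambda^\eta\rfloor$, and let $j\le H$.

Suppose first that $\mu\le n^{1/4}$. If $\mu\le1$, then $m\beta_0\beta_3\ge cn^3/m^2$. Otherwise $m\beta_0\beta_3\ge cm/\mu\ge cn^{1/2}$. In both cases, Lemmas 2(c) and 3(b) give
$$|\psi(2\pi j)|\le C\exp(-c\Lambda^{1/2}j^{-2\kappa})\le C\exp(-c\Lambda^{1/4}).$$

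Suppose next that $\mu>n^{1/4}$. Lemma 2(d) gives $\rho(2\pi j)\le Cn^{1/100-1/8}\log n\le n^{-1/10}$. Since $m\ge5$, Lemma 3(b) gives $|\psi(2\pi j)|\le Cn^{-1/4}$.

Either way (20) follows, and with it (10).

**Case: one-to-one codes, $m=o(n^{3/2})$.**

If $m\to\infty$, let $w_0$ and $\sigma$ be as in Lemma 3. Then $(W-w_0)/\sigma$ converges to the standard normal law.

If $m$ is fixed, take instead $w_0=n\log n$ and $\sigma=n/\ln2$, so that $(W-w_0)/\sigma=\sum_i(k_i/n)\ln(k_i/n)$. The $Q$-probability of a count vector is proportional to $\prod_ik_i^{k_i}e^{-k_i}/k_i!$. Each factor is at most $C(k_i+1)^{-1/2}$ and is asymptotic to $(2\pi k_i)^{-1/2}$. Hence $(k_i/n)_i$ converges to the Dirichlet$(\frac12,\dots,\frac12)$ law.

In both situations $(W-w_0)/\sigma$ has a limit law, and $\sigma\asymp\mu\sqrt m\to\infty$. We claim that, for each fixed $T>0$,

$$\lim_{u_0\to\infty}\ \limsup_{n\to\infty}\int_{u_0\le|u|\le T\sigma}|\psi(u/\sigma)|\,du=0.\tag{21}$$

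By passing to subsequences, we may assume that $\mu$ is bounded or that $\mu\to\infty$.

If $\mu$ is bounded, Lemmas 2(c) and 3(b) give
$$|\psi(t)|\le C\exp\big(-c\sigma^2\|2t\|^2-c\lambda\|\gamma t\|^2\big),\qquad\lambda=\frac{9n^3}{2m^2}\to\infty .$$
The zeros of $\|2t\|$ are the points $\pi j$. Since $\gamma$ is irrational, there is $\varepsilon\in(0,1)$ such that $\|\gamma t\|\ge\varepsilon$ whenever $|t-\pi j|\le\varepsilon$ and $0<|j|\le T$. We split the integral in (21) into three parts.

- The range $|t|\le\varepsilon$ contributes at most $C\int_{u_0}^\infty e^{-cu^2}du$.
- The $\varepsilon$-neighborhood of each nonzero $\pi j$ contributes at most $Ce^{-c\lambda\varepsilon^2}\int e^{-cu^2}du$, which tends to zero.
- The rest contributes at most $CT\sigma e^{-c\sigma^2\varepsilon^2}$, which also tends to zero.

If $\mu\to\infty$, use Lemma 2(d) to choose $\ell=\ell(T)\ge2$ such that $\rho(t)\le(\mu|t|)^{-4/9}$ for $\ell/\mu\le|t|\le T$. For smaller $|t|$ use Lemma 2(e). By Lemma 3(b), the integral in (21) is at most
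$$C\int_{u_0}^\infty e^{-cu^2}du+C\sqrt m\int_{\max(2,\,cu_0/\sqrt m)}^\infty z^{-2m/9}dz .$$
The second term tends to zero if $m\to\infty$. For fixed $m\ge5$ it is $O(u_0^{-1/9})$. This proves (21).

By (21) and Fatou's lemma, the limit law has an integrable characteristic function. It therefore has a continuous density $f$ that vanishes at infinity. This is the normal density or $f_m$, respectively.

Let $h$ be continuous and integrable, with Fourier transform $\hat h(t)=\int h(y)e^{-ity}dy$ supported in $[-T,T]$. Then
$$\sigma\,\mathbf E_Qh(W-w)=\frac1{2\pi}\int\hat h(u/\sigma)\,\big[e^{-iuw_0/\sigma}\psi(u/\sigma)\big]\,e^{-iu(w-w_0)/\sigma}du .$$
By (21), the product of the first two factors converges in $L^1$ to $\hat h(0)$ times the limiting characteristic function. Hence, uniformly in $w$,
$$\sigma\,\mathbf E_Qh(W-w)=f\Big(\frac{w-w_0}\sigma\Big)\int h+o(1).$$

We need this for the function
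$$h_0(y)=2^{-y}\mathbf 1\{y\ge0\}=\int_0^\infty\mathbf 1_{[0,L]}(y)\,2^{-L}\ln2\,dL .$$
The indicator of an interval lies between Selberg's minorant and majorant [15]. These are continuous and integrable, have transforms supported in $[-T,T]$, and are at $L^1$ distance $2\pi/T$ from the indicator. Averaging them over $L$ gives functions $h_-\le h_0\le h_+$ with the same properties relative to $h_0$. Letting $n\to\infty$ and then $T\to\infty$, we obtain the local limit theorem

$$\sup_w\Big|\sigma\ln2\;G_W(w)-f\Big(\frac{w-w_0}\sigma\Big)\Big|\to0.\tag{22}$$

Put $J=\log(\max f/(\sigma\ln2))$ and fix $\varepsilon>0$. For large $n$, (22) gives $\log G_W\le J+\varepsilon$ everywhere. Hence $\Psi_W(\xi)\le\xi+J+\varepsilon$.

Since $\sigma\to\infty$ and $f$ is continuous, (22) also gives $\log G_W\ge J-\varepsilon$ on some closed interval of length one. Choose $w$ in that interval so that $\xi-w+J-\varepsilon$ is an integer. This $w$ shows that $\Psi_W(\xi)\ge\xi+J-\varepsilon$.

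By Lemma 1, $R^{\rm inj}_{n,m}=d_{n,m}+J+o(1)$. Substituting the two choices of $\sigma$ and $f$ gives (11) and (12).

**Case: $m\ge c_0n^{3/2}$.**

Constants may now depend on $c_0$. We have $\nu=O(\sqrt n)$ and $\lambda=O(1)$. We first record that (4) is stable under small perturbations.

*Lemma 4:* Let $Y,Z$ be real random variables and $0<\varepsilon\le1/20$. If $\sup|F_Y-F_Z|\le\varepsilon$, then $\Phi_Z(y-C\varepsilon)\le\Phi_Y(y)\le\Phi_Z(y+C\varepsilon)$ for all $y$. If $\sup|G_Y-G_Z|\le\varepsilon\sup G_Z$, the same inequalities hold for $\Psi$.

*Proof:* The first claim holds because $F_Y,F_Z\ge1$. For the second, the expression maximized in (4) lies in $(y+\log G(w)-1,\ y+\log G(w)]$. So points where $G<\frac13\sup G$ do not affect the supremum. At a point that is retained for $Y$ or for $Z$, both $G_Y$ and $G_Z$ are at least $\frac14\sup G_Z$. Hence $|\log G_Y-\log G_Z|\le C\varepsilon$ there. ∎

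Let $N_j$ be the number of letters occurring exactly $j$ times, and let $E$ be the event that some letter occurs at least four times. By Lemmas 2(b) and 3(b),
$$Q(k_1=k)=\beta_k\,\frac{\Pr(K_2+\dots+K_m=n-k)}{\Pr(S=n)}\le C\beta_k .$$
Hence $Q(E)\le Cm\mu^4=O(n^{-1/2})$.

Outside $E$ we have $W=2N_2+\gamma N_3$. Counting sequences gives
$$\begin{aligned}Q(N_2=a,N_3=b,E^c)&=\frac{2^{-\xi}\,n!\,m!\,2^a(9/2)^b}{(n-2a-3b)!\,a!\,b!\,(m-n+a+2b)!}\\&=\Theta\,\omega(a,b)\Pr(X_2=a,X_3=b),\end{aligned}$$
where $\Theta=2^{-\xi}e^{\nu+\lambda}m!/(m-n)!$ and
$$\omega(a,b)=\prod_{j=0}^{2a+3b-1}\Big(1-\frac jn\Big)\prod_{j=1}^{a+2b}\Big(1-\frac{n-j}m\Big)^{-1}.$$
We set $\omega(a,b)=0$ if $2a+3b>n$.

On the window $|a-\nu|\le n^{1/3}$, $b\le n^{1/3}$, expanding the logarithms gives
$$\ln\omega(a,b)=-\frac{2\nu^2}n+\frac{\nu n}m+O(n^{-1/6})=-\frac{6n^3}{m^2}+O(n^{-1/6}).$$
Put $\omega_0=\exp(-6n^3/m^2)$, and note that $\omega_0\asymp1$.

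For all $a,b$ we have $\omega(a,b)\le\exp(C(a+2b)/\sqrt n)$, so $\mathbf E\,\omega(X_2,X_3)^2=O(1)$. By the Poisson tail bound, $(X_2,X_3)$ leaves the window with probability $O(e^{-cn^{1/6}})$. By the Cauchy–Schwarz inequality, the complement of the window therefore contributes $O(e^{-cn^{1/6}})$ to $\mathbf E\,\omega(X_2,X_3)$.

Summing over $a$ and $b$ shows that $\Theta\omega_0\to1$. Since
$$\ln\frac{m!}{(m-n)!}=n\ln m-\frac{n^2}{2m}-\frac{n^3}{6m^2}+o(1),$$
this is (14). It also follows that, uniformly over functions $0\le h\le2$,

$$\mathbf E_Qh(W)=(1+o(1))\,\mathbf Eh(Z)+O(n^{-1/2}).\tag{23}$$

In particular, $\sup|F_W-F_Z|\to0$. Moreover,
$$\sup G_Z\ge e^{-\lambda}\max_a\Pr(X_2=a)\ge c(1+\nu)^{-1/2}\ge cn^{-1/4},$$
so (23) gives $\sup|G_W-G_Z|=o(\sup G_Z)$. Lemmas 1 and 4 now prove (13).

**Case: $m\sim c_0n^{3/2}$.**

Since $2X_2$ is an integer, $F_Z=F_{\gamma X_3}$, and this converges uniformly to $F_{\gamma X}$. So the first line of (13) holds with $\Phi_{\gamma X}$ in place of $\Phi_Z$.

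The function
$$r\mapsto2^{-r}F_{\gamma X}(r)=\mathbf E\,2^{-\gamma X-\lfloor r-\gamma X\rfloor}$$
is nonincreasing. It jumps down at every point $j+\gamma b$ with $j\in\mathbb Z$ and $b=0,1,\dots$. These points are dense, so the function is strictly decreasing. Its generalized inverse, and hence $\Phi_{\gamma X}$, is therefore continuous.

Each jump makes $\Phi_{\gamma X}$ constant on an interval, so $\Omega$ is not constant. The periodicity of $F_{\gamma X}$ gives that of $\Omega$. Thus $\Omega$ is uniformly continuous, and the formula in (iv) follows.

As $m$ runs through the integers of $[c_0n^{3/2},\,c_0n^{3/2}+n]$, the explicit part of (14) increases in steps $O(n^{-1/2})$, by a total of order $\sqrt n$. So $m$ can be chosen to make $\xi$ converge to any given point modulo one. This completes (iv).

**Case: $n^{3/2}=o(m)$.**

Here $\lambda\to0$. We have $\sup|F_Z-F_{2X_2}|\le\lambda$. From $G_Z(w)=\sum_b\Pr(X_3=b)\,G_{2X_2}(w-\gamma b)$ we also get $\sup|G_Z-G_{2X_2}|\le\lambda\sup G_{2X_2}$. By Lemma 4, we may replace $Z$ by $2X_2$ in (13).

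Now $F_{2X_2}(r)=2^{\langle r\rangle}$, so $\Phi_{2X_2}(y)=\lceil y\rceil$. The function $-w+\log G_{2X_2}(w)$ is constant on $(-\infty,0]$ and on each interval $(2a-2,2a]$. So the supremum in (4) may be restricted to $w=2a$ with $a\ge0$. Hence
$$\Psi_{2X_2}(y)=\max_{a\ge0}\lfloor y+\log G_{2X_2}(2a)\rfloor=\lfloor y+\log A(\nu)\rfloor .$$
This proves (v) and completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

The argument leading to (19) applies to any family over a finite alphabet with $\hat P>0$. It therefore suffices to bound the discrepancy of $\log\hat P$ modulo one under the family's own Shtarkov distribution.

Split a sequence $x$ into its subsequence $y\in\mathcal A^k$ and its subsequence $z\in\mathcal B^{n-k}$. As noted in [12], $\hat P(x)=p^k\hat P(y)P(z)$, where $\hat P(y)$ refers to $\mathcal M_0$. Condition on $z$ and on the positions it occupies. Then $y$ has Shtarkov's distribution for length $k$, and $\log\hat P(x)$ equals $W(y)$ plus a constant. The discrepancy is thus at most $\mathbf E\Delta_{k,m}$, where $k$ has weights proportional to $\binom nkp^k(1-p)^{n-k}D_{k,m}$.

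The numbers $D_{k,m}$ are nondecreasing in $k$, because $\sum_{a\in\mathcal A}\hat P(ya)\ge\hat P(y)$. So $k$ stochastically dominates a binomial variable with parameters $n$ and $p$. Chernoff's bound gives $\Pr(k<pn/2)\le e^{-pn/8}$.

For $k\ge pn/2$ we have $\Lambda(k,m)\ge\Lambda(pn,m)/8$. By (20), and since $\Lambda(pn,m)\le pn$,
$$\mathbf E\Delta_{k,m}\le e^{-pn/8}+C\Lambda(pn,m)^{-\eta}\le C\Lambda(pn,m)^{-\eta}.$$
This proves Theorem 2. ∎
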